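\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Optimal Codes for Matrix Functions with Linear Encoding and Complexity-Constrained Decoding: The ``Degree'' Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded computing is useful only if decoding is cheaper than the task itself. Its converse bounds usually assume instead that decoding is linear or that the workers run a prescribed function, and Yu and Avestimehr asked for optimal codes under complexity constraints. We answer this question for polynomials in $s$-by-$s$ matrices and for matrix inversion, with one round, a fixed number of workers, and linear encoders. The workers may compute arbitrary rational functions. The decoder may be any arithmetic circuit that knows the inputs and keys, downloads $O(s^2)$ symbols, and makes $o(s^\omega)$ multiplications and divisions, where $\omega$ is the exponent of matrix multiplication. First, for block-wise encoders, whenever such a decoder exists, the same workers can be given tasks that are decoded linearly. Second, for $L$ evaluations of any matrix polynomial of degree $d\ge2$ with $T$-security, $s^2$ stored symbols per argument at each worker, and at least $d^2(L+T-1)$ workers, the optimal recovery threshold is exactly the Lagrange threshold $d(L+T-1)+1$. For multilinear polynomials in characteristic zero this also holds when each argument has an arbitrary rational encoder. Third, for inversion, uncoded repetition is optimal at this storage, and no fixed number of workers provides security against even one of them. The proofs convert a decoder that beats these thresholds into an algorithm for matrix multiplication.
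\end{abstract}

\section{Introduction}

In coded computing, a master hands coded data to a set of workers and recovers its result from those that answer first \cite{lee}. Random keys mixed into the data keep it secret from small coalitions. The main figure of merit is the recovery threshold, the number of answers that always suffices.

Two general designs are available. Lagrange coded computing (LCC) evaluates a polynomial of degree $d$ on $L$ inputs, securely against $T$ colluding workers, with threshold $d(L+T-1)+1$ \cite{lcc}. Entangled polynomial codes first use a tensor decomposition to turn one large matrix product into a batch of small ones \cite{ymaa}. Yu and Avestimehr \cite{ya} extended this approach to secure, private, and batch multiplication, and observed that it applies to all multilinear functions (see also \cite{soto}). They closed with an open problem: find optimal codes for general computations when the encoders and decoders are limited by their \emph{complexity}.

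The known converses do not address this problem. That of \cite{lcc} assumes that each worker evaluates the target function itself. The bilinear complexity bound of \cite{ymaa} and the bounds of \cite{mh} assume linear decoding, and the bound of $dT+1$ workers in \cite{biw} assumes that the answers are simply added. Some assumption is needed, since the master can always do the whole computation. But linearity is a real restriction. For scalar-valued polynomials, a master that knows its keys can roughly halve the threshold by downloading gradients and doing a little nonlinear work \cite{wy}.

This paper settles the decoding side of the problem for matrix-valued functions of $s$-by-$s$ matrices. Such a function costs at most $s^{\omega+o(1)}$ operations without any workers. We call a decoder \emph{light} if it is an arithmetic circuit that downloads $O(s^2)$ symbols and makes $o(s^\omega)$ multiplications and divisions. For one round, a fixed number of workers, linear encoders, and light decoders, we prove the following.
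\begin{itemize}
\item With block-wise encoders, light decoding is no stronger than linear decoding (Theorem~\ref{thm:block}). As one consequence, the matrix chain codes of \cite{dutta} are optimal in this class within a factor of $2$.
\item With the storage of LCC and sufficiently many workers, LCC is exactly optimal for every matrix polynomial of degree at least two (Theorem~\ref{thm:lcc}). For multilinear polynomials in characteristic zero, even nonlinear encoders of the separate arguments do not help.
\item With the same storage, uncoded repetition is optimal for matrix inversion. With any storage, inversion cannot be outsourced securely (Theorem~\ref{thm:inv}).
\end{itemize}

The connection to algebraic complexity in \cite{ymaa,ya} turns a linear code into a bilinear algorithm run by the workers. We instead find a matrix product inside the \emph{decoder}. In degree two this follows from Strassen's expansion of circuits into power series \cite{str73}. From degree three on there is an obstacle. If the task is $Y_1Y_2Y_3$ and we fix $Y_2$, a worker that sees only $Y_1$ and $Y_3$ can supply the entire remaining product. Our main step, Lemma~\ref{lem:chain}, lets the middle factors range over a small grid. All the resulting products form one larger matrix product, to which such workers contribute only a small subspace of outputs. That subspace can then be removed.

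The grid is related to the cube argument for number-on-the-forehead protocols \cite{bns}. The removal step is a form of Strassen's compression of matrix multiplication tensors \cite{str88}, proved with Borel-fixed subspaces as in \cite{lm}. Lemma~\ref{lem:storage} is the linear case of the converse for secure multilevel diversity coding \cite{yz,smdc}. We include proofs of all these steps.

\section{Overview of Coded Computation under Complexity Constraints}\label{sec:pre}

We work over an algebraically closed field $\bF$, of any characteristic unless stated otherwise. A code over a finite field is covered if it is correct as an identity of rational functions.

\subsection{Matrix Functions and Codes}

A \emph{matrix function} is a power series $f=\sum_w f_w w$, where $w$ ranges over words in noncommuting variables $x_1,\dots,x_g$. We require that $f$ be built from the variables and scalars by sums, products, and inverses of series with nonzero constant term. For each $s$ it defines a rational map $(\bF^{s\times s})^g\to\bF^{s\times s}$ that is regular at $0$. There are two basic examples.

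\textbf{Matrix polynomials.} Here the series is finite, as for the power $x^d$ or the chain $x_1\cdots x_d$.

\textbf{Matrix inversion.} Here $f=(1-x)^{-1}$. For linear encoders this is equivalent to $X\mapsto X^{-1}$, since the substitution $X\mapsto I-X$ can be absorbed into the encoder and known constants.

The \emph{input} $\bx\in\cX$ consists of the data matrices and any number of key symbols. Worker $i\in[N]$ receives the share $E_i(\bx)$, where $E_i$ is linear unless stated otherwise. The encoding is \emph{$T$-secure} if no nonzero linear form in the data alone is a linear combination of the symbols held by at most $T$ workers. Over a finite field with uniform keys, this is the usual condition of zero mutual information.

Each worker returns finitely many rational functions of its share. Their complexity is not limited. A \emph{decoder} for a set $\cK$ of workers is an arithmetic circuit that reads $\bx$ and the symbols returned by $\cK$, and outputs the desired values of $f$, as rational functions of $\bx$. We let $D$ bound the number of returned symbols, and $C$ the number of multiplications and divisions. Linear combinations with constant coefficients are free. The recovery threshold is the least $K$ such that every set of $K$ workers has a decoder with the allowed $C$ and $D$.

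\subsection{Light Decoders and Hardness}

Throughout, $s$ grows while $f$, $N$, and the other parameters stay fixed. Decoders are \emph{light} if $D=O(s^2)$ and $C=o(s^\omega)$. Our converses give a more precise tradeoff. For $d\ge2$, we say that decoding is \emph{$d$-hard} if there are $\gamma>0$ and $s_0$, depending only on the fixed parameters, such that
\begin{align}\label{eq:hard}
C\ \ge\ \frac{\gamma\, s^{\omega}}{(1+D/s^2)^{d-2}}
\qquad\text{whenever } s\ge s_0 \text{ and } D\le s^{2+\frac1{d-1}} .
\end{align}
This rules out light decoders. Since $2\le\omega\le3$, it also gives, with no assumption on the download,
\begin{align}\label{eq:total}
C+D=\Omega\big(s^{2+\frac{\omega-2}{d-1}}\big).
\end{align}

The value $\omega=9/4$ was announced in 2026 \cite{oai1,oai2}. None of our proofs depends on it. With that value, light decoders may spend polynomially more time than it takes to read the input, and \eqref{eq:total} excludes every decoder that runs in time $s^{2+o(1)}$.

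We use two classical results. A bilinear map has border rank at most $r$ if it lies in the Zariski closure of the maps of rank at most $r$. \emph{Bini's bound} says that multiplying an $m$-by-$p$ matrix by a $p$-by-$n$ matrix has border rank at least $(pmn)^{\omega/3}$ \cite[Chs.~15 and 20]{bcs}. \emph{Borel's theorem} says that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point \cite[Thm.~10.4]{borel}. We write $e_{ab}$ for matrix units.

\section{Block-Wise, Secure, Batch Computation of Matrix Functions and Main Results}\label{sec:main}

\subsection{Block-Wise Encoding}

We begin with the encoders of \cite{ya}, for square blocks. The data is cut into a fixed number of $s$-by-$s$ blocks, and a fixed number of key blocks is added. Each worker receives some linear combinations of these blocks, with scalar coefficients that do not depend on $s$.

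Regard the blocks as noncommuting variables and let $V$ be their span. The share of worker $i$ is then a subspace $V_i\subseteq V$. Let a block of the output be a polynomial $f$ in these variables, and let $f_d\in V^{\otimes d}$ be its part of degree $d$. Several output blocks can be treated one at a time.

\begin{theorem}\label{thm:block}
Fix a block-wise encoding, a matrix polynomial $f$, and a set $\cK$ of workers. Consider the condition
\begin{align}\label{eq:span}
f_d\in\sum_{i\in\cK}V_i^{\otimes d}.
\end{align}
\begin{itemize}
\item[(a)] If \eqref{eq:span} holds for all $d\ge2$, the workers can be given tasks from which $f$ is decoded with $C=0$ and $D=|\cK|s^2$.
\item[(b)] If \eqref{eq:span} fails for some $d\ge2$, decoding from $\cK$ is $d$-hard, whatever the workers return.
\item[(c)] Let $f$ be homogeneous of degree $d\ge2$. If the workers in $\cK$ return the values of fixed homogeneous matrix polynomials of degree $d$ whose span does not contain $f$, decoding from $\cK$ is $d$-hard.
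\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{eq:span} is the multiplicativity condition of linear secret sharing \cite{cdm,biw}. The theorem shows that it also governs all light decoders. With download $O(s^2)$, the master needs either no multiplications or $\Omega(s^\omega)$ of them. The second bound is tight up to a factor $s^{o(1)}$.
\end{remark}

\begin{remark}
Part (c) includes the secure and batch settings of \cite{ya}, where each worker multiplies two coded blocks. A footnote there notes that thresholds can be lowered if the master has the inputs, the keys, and extra computation. By (c), any such gain costs the master $\Omega(s^\omega)$ multiplications. The bilinear complexity converse therefore holds for all light decoders.
\end{remark}

\begin{corollary}\label{cor:chain}
Consider a product of $d\ge2$ matrices, each cut into $n$-by-$n$ square blocks. Suppose each worker receives, for each factor, at most $n^2/k$ linear combinations of its blocks. Then light decoding requires at least $k^{\lceil d/2\rceil}$ workers.
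\end{corollary}

The codes of \cite{dutta} lie in this class and have threshold below $2k^{\lceil d/2\rceil}$. Their exponential growth in $d$ is thus unavoidable, although $k$ shares can determine all the factors.

\subsection{Secure and Batch Evaluation of Matrix Polynomials}

Now the master wants $f(X_1^{(\ell)},\dots,X_g^{(\ell)})$ for $\ell\in[L]$. We say the encoding has \emph{unit storage} if each argument $x_v$ has its own keys and its own encoder, which maps $X_v^{(1)},\dots,X_v^{(L)}$ and these keys to at most $s^2$ symbols per worker. The encoders may depend on $s$ and may mix entries arbitrarily. LCC has unit storage and reaches threshold $d(L+T-1)+1$ with $C=0$ and $D=O(s^2)$.

\begin{theorem}\label{thm:lcc}
Let $f$ be a matrix polynomial of degree $d\ge2$, let $K_0=d(L+T-1)$, and let the encoding be $T$-secure.
\begin{itemize}
\item[(a)] With unit storage and $N\ge dK_0$, decoding from every set of $K_0$ workers is $d$-hard. Hence the optimal recovery threshold with light decoders is exactly $d(L+T-1)+1$.
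\item[(b)] Decoding from any one set of at most $dT$ workers is $d$-hard. Here $N$ and the storage are arbitrary, and the arguments may be encoded jointly.
\item[(c)] Suppose $\bF$ has characteristic zero and $f$ contains a monomial in $d$ distinct variables. Then (a) and (b) remain true when each argument is encoded separately by an arbitrary rational map.
\end{itemize}
\end{theorem}

In (c), $T$-security means that the data entries remain algebraically independent over the field generated by the shares of any $T$ workers. No bound is placed on the complexity of these encoders.

\begin{remark}
It matters that the output is a matrix. To find $\operatorname{tr}X^{2k}$, the master can obtain $X^k$ by LCC and finish with $s^2$ multiplications per input. If $\omega>2$, this is a light decoder with about half the Lagrange threshold.
\end{remark}

\subsection{Matrix Inversion and Other Non-Polynomial Functions}

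Polynomial designs give no threshold independent of $s$ for inversion. Uncoded repetition gives each input to $\lfloor N/L\rfloor$ workers and has threshold $N-\lfloor N/L\rfloor+1$, with no security.

\begin{theorem}\label{thm:inv}
Let $f$ be a matrix function that is not a polynomial, and fix $N$. There is $d=d(f,N)$ such that the following hold for linear encoders.
\begin{itemize}
\item[(a)] If the encoding is $1$-secure, decoding from all $N$ workers is $d$-hard, whatever the storage.
\item[(b)] With unit storage and $N\ge L$, decoding from every set of $N-\lfloor N/L\rfloor$ workers is $d$-hard. Hence repetition has the optimal recovery threshold among codes with light decoders.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) separates one round from two. Over a large finite field, the method of \cite{bb} securely inverts an invertible $X$ with $2T+1$ workers. The master shares $X$ and a uniformly random matrix $G$, decodes $XG$, and publishes it. If $XG$ is invertible, the workers multiply their shares of $G$ by $(XG)^{-1}$, and the master decodes $X^{-1}$ linearly.
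\end{remark}

\section{From Decoders to Matrix Multiplication Algorithms}\label{sec:core}

This section proves the two lemmas behind all three theorems. Fix $d\ge2$ and consider multilinear maps of arguments $Y_1,\dots,Y_d$ with values in a vector space. For $S\subseteq[d]$ write $Y_S=(Y_j)_{j\in S}$. Below, $a$ and $b$ are scalar-valued multilinear maps and $w$ is a vector-valued one. A map with no arguments is a constant.
\begin{itemize}
\item A \emph{separated term} is $a(Y_{S_1})\,b(Y_{S_2})\,w(Y_{S_3})$, where $S_1,S_2,S_3$ partition $[d]$, with $1\in S_1$ and $d\in S_2$. The set $S_3$ may be empty.
\item A \emph{blind term} is $a(Y_S)\,w(Y_{[d]\setminus S})$, where $\{1,d\}\subseteq S\ne[d]$.
\end{itemize}
A map has \emph{type $(r_1,r_2)$} if it lies in the Zariski closure of the sums of at most $r_1$ separated and at most $r_2$ blind terms. Types add under sums. They are preserved by linear substitutions in each argument and by linear maps of the output.

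\subsection{Expanding the Decoder}

Let $u$ be a rational map on $\cX$ that is regular at $\bx$. For $\by_1,\dots,\by_d\in\cX$ and commuting symbols with $\epsilon_j^2=0$, write
\begin{align}
u\Big(\bx+\sum_j\epsilon_j\by_j\Big)=\sum_{S\subseteq[d]}\epsilon_S\,u^S_{\bx}(\by_S),\qquad \epsilon_S=\prod_{j\in S}\epsilon_j .
\end{align}
Each $u^S_{\bx}$ is multilinear and depends regularly on $\bx$.

\begin{lemma}\label{lem:dec}
Suppose a decoder computes a map $u$ from $\bx$ and the returned symbols $F_1,\dots,F_D$ with $C$ multiplications and divisions. For every $\bx$ in a dense open set, there are constant vectors $\lambda_\mu$ such that
$u^{[d]}_{\bx}-\sum_{\mu}(F_\mu)^{[d]}_{\bx}\lambda_\mu$
has type $(3^dC,2^dD)$.
\end{lemma}

\begin{proof}
Choose $\bx$ where all $F_\mu$ are regular and no divisor in the circuit vanishes. Let $\mathcal R$ be the ring of expressions $\sum_{S\subseteq\{2,\dots,d-1\}}\epsilon_S\,a_S(\by_S)$ with $a_S$ scalar-valued and multilinear. Its elements with nonzero constant term are invertible. Run the circuit at $\bx+\sum_j\epsilon_j\by_j$, and write each value as
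\[
v=v_0+\epsilon_1v_1+\epsilon_dv_d+\epsilon_1\epsilon_dv_{1d},\qquad v_0\in\mathcal R,
\]
with coefficients free of $\epsilon_1$ and $\epsilon_d$. For constants and input coordinates, $v_{1d}=0$. For a product $v''=vv'$,
\[
v''_{1d}=v'_0v_{1d}+v_0v'_{1d}+v_1v'_d+v'_1v_d .
\]
For a division $v=v''/v'$, the same identity can be solved for $v_{1d}$, since $v'_0$ is invertible. By induction, every $v_{1d}$ is an $\mathcal R$-linear combination of the $D$ elements $(F_\mu)_{1d}$ and a fixed list of $2C$ products of the form $v_1v'_d$.

Apply this to the output and take the coefficient of $\epsilon_2\cdots\epsilon_{d-1}$. Each product contributes $3^{d-2}$ separated terms, one for each way of distributing the middle indices among its two factors and its coefficient. Each $(F_\mu)_{1d}$ contributes $2^{d-2}$ terms. The one that gives all middle indices to $F_\mu$ is $(F_\mu)^{[d]}_{\bx}\lambda_\mu$, and the others are blind.
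\end{proof}

\subsection{Removing the Blind Terms}

Let $\Ch_n(Y_1,\dots,Y_d)=Y_1\cdots Y_d$ be the chain product of $n$-by-$n$ matrices.

\begin{lemma}\label{lem:chain}
Suppose $\Ch_n$ has type $(r_1,r_2)$. If $h$ is a positive integer with $h^2\ge4r_2/n^2$ and $h^{d-2}\le n$, then
$r_1h^{2(d-2)}\ge n^\omega/8$.
\end{lemma}

\begin{proof}
For $d=2$ there are no blind terms, and the claim follows from Bini's bound. Let $d\ge3$ and put
\[
q=h^{d-2},\qquad p=\lfloor n/q\rfloor\ge \frac{n}{2q},\qquad m=qn .
\]
The proof has three steps.

In Step 1, we attach to each multilinear map $\Psi$ on $n$-by-$n$ matrices a bilinear map
$\Gamma_\Psi:\bF^{m\times p}\times\bF^{p\times m}\to\bF^{m\times m}$, linearly in $\Psi$. Let $\alpha=(\alpha_2,\dots,\alpha_{d-1})$ and $\beta$ range over $[h]^{d-2}$. Cut $A\in\bF^{m\times p}$ into blocks $A_\alpha\in\bF^{n\times p}$, and $B\in\bF^{p\times m}$ into blocks $B_\beta\in\bF^{p\times n}$. Let $Y_1$ consist of the $A_\alpha$ side by side, and $Y_d$ of the $B_\beta$ stacked vertically. For $1<j<d$, let $Y_j$ act on $(\bF^h)^{\otimes(d-2)}\otimes\bF^p$ as $e_{\alpha_j\beta_j}$ in the factor indexed by $j$, and as the identity in the others. Pad all these matrices with zeros to size $n$. The $(\alpha,\beta)$ block of $\Gamma_\Psi(A,B)$ is defined to be $\Psi(Y_1,\dots,Y_d)$.

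For $\Psi=\Ch_n$, this block is $Y_1(e_{\alpha\beta}\otimes I_p)Y_d=A_\alpha B_\beta$. So $\Gamma_{\Ch_n}(A,B)=AB$.

In Step 2, we bound the contribution of each term. A separated term gives a bilinear map of rank at most one in each block, so its total rank is at most $q^2$. In a blind term, the factor $w$ does not involve $A$ or $B$, and the scalar $a(Y_S)$ does not depend on $(\alpha_j,\beta_j)$ for some middle index $j$. Its contribution is therefore a fixed linear function of at most $q^2/h^2$ scalars. Hence $r_2$ blind terms take their values in a subspace of dimension at most $r_2q^2/h^2\le m^2/4$.

Thus, for an exact sum of $r_1$ separated and $r_2$ blind terms, there is a subspace $Z\subseteq\bF^{m\times m}$ with
\begin{align}\label{eq:modZ}
\dim Z=\lfloor m^2/4\rfloor,\qquad \Gamma_\Psi \bmod Z\ \text{ has border rank at most } r_1q^2 .
\end{align}
Condition \eqref{eq:modZ} is closed in the pair $(\Psi,Z)$. Indeed, on the chart of subspaces complementary to a fixed $Z'$, it bounds the border rank of the projection of $\Gamma_\Psi$ to $Z'$ along $Z$. The Grassmannian is projective, so the maps $\Psi$ that admit some $Z$ form a closed set. This set contains $\Ch_n$.

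In Step 3, we move $Z$ into a corner. The subspaces $Z$ that satisfy \eqref{eq:modZ} for $(A,B)\mapsto AB$ form a nonempty projective variety. It is invariant under $Z\mapsto PZQ^\intercal$ for invertible $P,Q$. By Borel's theorem, some such $Z$ is fixed by all upper triangular $P,Q$. Invariance under diagonal matrices shows that $Z$ is spanned by matrix units. Invariance under elementary matrices shows that $e_{ab}\in Z$ implies $e_{a'b'}\in Z$ for all $a'\le a$ and $b'\le b$.

As $\dim Z\le m^2/4$, no $e_{ab}$ with $a,b>m/2$ lies in $Z$. So the lower right corner of $AB$, of size $\lceil m/2\rceil$, is a linear function of $AB\bmod Z$. This corner is itself a matrix product, and Bini's bound gives
\[
r_1q^2\ge(pm^2/4)^{\omega/3}\ge(n^3/8)^{\omega/3}\ge n^\omega/8. \qedhere
\]
\end{proof}

We will apply the lemma in the following form.

\begin{corollary}\label{cor:crit}
Suppose that, for all large $s$, the existence of the decoders implies that $\Ch_n$ has type $(\kappa C,\kappa D)$ for some $n\ge s/\kappa$, where $\kappa$ depends only on the fixed parameters. Then decoding is $d$-hard.
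\end{corollary}

\begin{proof}
Take $h=1+\lfloor2\sqrt{\kappa D}/n\rfloor$, so that $h^2=O(1+D/s^2)$. If $D\le s^{2+1/(d-1)}$, then $h^{d-2}=O(\sqrt s)$, which is at most $n$ for large $s$. Lemma~\ref{lem:chain} gives \eqref{eq:hard}.
\end{proof}

To isolate a chain, we use disjoint sets $I_0,\dots,I_d\subseteq[s]$ of size $n$ and restrict each $Y_j\in\bF^{s\times s}$ to be supported on $I_{j-1}\times I_j$. We call this a \emph{chain restriction}. It forces $Y_iY_j=0$ unless $j=i+1$. Among the $d!$ orderings of the factors only $Y_1\cdots Y_d$ survives, and it is a copy of $\Ch_n$.

\section{Converse for Block-Wise Encoding}

We prove Theorem~\ref{thm:block}. Under the hypothesis of (a), $f$ is an affine function plus $\sum_{i\in\cK}g_i$, where $g_i$ is a polynomial in the elements of $V_i$. Worker $i$ returns the value of $g_i$, and the master adds.

For (b), choose a functional
\[
\Sigma=\sum_{\rho=1}^{\varrho}a_1^\rho\otimes\cdots\otimes a_d^\rho\in(V^*)^{\otimes d}
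\]
that vanishes on $V_i^{\otimes d}$ for every $i\in\cK$ and satisfies $\langle\Sigma,f_d\rangle=1$. It does not depend on $s$. For $a\in V^*$ and $Y\in\bF^{s\times s}$, let $a\otimes Y\in\cX$ be the input that gives each block $\xi$ the value $a(\xi)Y$. Define
\[
u^\Sigma_{\bx}(Y_1,\dots,Y_d)=\sum_\rho u^{[d]}_{\bx}(a_1^\rho\otimes Y_1,\dots,a_d^\rho\otimes Y_d).
\]

Let $F$ be a symbol returned by worker $i$, and fix the $Y_j$. The scalar $F^{[d]}_{\bx}(a_1\otimes Y_1,\dots,a_d\otimes Y_d)$ is multilinear in the $a_j$ and depends only on their restrictions to $V_i$. It is therefore given by an element of $V_i^{\otimes d}$, so $F^\Sigma_{\bx}=0$. By Lemma~\ref{lem:dec}, $f^\Sigma_{\bx}$ has type $(\varrho3^dC,\varrho2^dD)$ for $\bx$ in a dense open set. Type is a closed condition, so this also holds at $\bx=0$. There,
\begin{align}\label{eq:polar}
f^{[d]}_{0}(a_1\otimes Y_1,\dots,a_d\otimes Y_d)=\sum_{\pi}\langle a_{\pi(1)}\otimes\cdots\otimes a_{\pi(d)},f_d\rangle\,Y_{\pi(1)}\cdots Y_{\pi(d)},
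\end{align}
where $\pi$ ranges over permutations of $[d]$. A chain restriction with $n=\lfloor s/(d+1)\rfloor$ turns $f^\Sigma_0$ into $\langle\Sigma,f_d\rangle\Ch_n=\Ch_n$. Corollary~\ref{cor:crit} proves (b).

For (c), choose $\Sigma$ to vanish on the returned polynomials, with $\langle\Sigma,f\rangle=1$. For a homogeneous polynomial of degree $d$, formula \eqref{eq:polar} holds at every base point. Hence $F^\Sigma_{\bx}$ vanishes under the chain restriction for every returned symbol $F$, and the same argument applies. This completes the proof of Theorem~\ref{thm:block}.

To prove Corollary~\ref{cor:chain}, let $V^{(j)}$ be the span of the blocks $\xi^{(j)}_{ab}$ of factor $j$, and let $V_{i,j}\subseteq V^{(j)}$ be the share of worker $i$. If $\cK$ has a light decoder, then by Theorem~\ref{thm:block} each output block satisfies
\[
\sum_{a_1,\dots,a_{d-1}}\xi^{(1)}_{a_0a_1}\otimes\cdots\otimes\xi^{(d)}_{a_{d-1}a_d}\ \in\ \sum_{i\in\cK}V_{i,1}\otimes\cdots\otimes V_{i,d}.
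\]
Extract the coefficient of a prescribed block in every even position. This fixes $a_1,\dots,a_{d-1}$ and leaves at most one monomial in the odd positions. Every such monomial arises, because different odd positions share no index. So the spaces $\bigotimes_{j\text{ odd}}V_{i,j}$, for $i\in\cK$, span $\bigotimes_{j\text{ odd}}V^{(j)}$. Comparing dimensions gives $|\cK|\ge k^{\lceil d/2\rceil}$.

\section{Converses for Secure and Batch Computation}

We now prove Theorems~\ref{thm:lcc} and \ref{thm:inv}. The encoders are no longer block-wise, so the directions hidden from a worker need not have any matrix structure. We first show that such structure can be assumed.

\subsection{Hidden Directions}

For a variable $x_v$, an index $\ell\in[L]$, and a set $G$ of workers, let $\cY_v^\ell(G)$ be the space of matrices $Y$ with the following property: some input gives zero shares to all of $G$, has $X_v^{(\ell)}=Y$, and has $X_{v'}^{(\ell)}=0$ for $v'\ne v$. If the encoding is $T$-secure and $|G|\le T$, this space is all of $\bF^{s\times s}$. If the arguments are encoded separately, its annihilator consists of the linear forms in $X_v^{(\ell)}$ that lie in the span of the symbols held by $G$.

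Fix a word $x_{v_1}\cdots x_{v_d}$, with $d\ge2$, that has a nonzero coefficient in $f$. Put
\[
\Phi(Y_1,\dots,Y_d)=\sum_\pi f_{x_{v_{\pi(1)}}\cdots x_{v_{\pi(d)}}}\,Y_{\pi(1)}\cdots Y_{\pi(d)} .
\]
Every chain restriction of $\Phi$ is a nonzero multiple of $\Ch_n$.

\begin{lemma}\label{lem:hidden}
If $G_1\cup\dots\cup G_d$ contains a set that has a decoder, then for each $\ell$ the restriction of $\Phi$ to $\prod_j\cY_{v_j}^\ell(G_j)$ has type $(3^dC,2^dD)$.
\end{lemma}

\begin{proof}
Lift each $Y_j\in\cY_{v_j}^\ell(G_j)$ linearly to an input $\by_j$ as in the definition. At $\bx+\sum_j\epsilon_j\by_j$, the share of a worker in $G_j$ does not involve $\epsilon_j$. So $F^{[d]}_{\bx}(\by_1,\dots,\by_d)=0$ for every returned symbol $F$. Apply Lemma~\ref{lem:dec} to the $\ell$th output $u$. Then $u^{[d]}_{\bx}(\by_1,\dots,\by_d)$ has the stated type for $\bx$ in a dense open set. Since $u$ is regular at $0$, the same holds at $\bx=0$, where this map equals $\Phi$.
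\end{proof}

Call a subspace of $\bF^{s\times s}$ a \emph{staircase} if it is spanned by diagonal matrices and off-diagonal matrix units, and with each off-diagonal $e_{ab}$ it contains every off-diagonal $e_{a'b'}$ with $a'\le a$ and $b'\ge b$.

\begin{lemma}\label{lem:stair}
Consider finitely many subspaces of $\bF^{s\times s}$, with some inclusions among them, and some $d$-tuples of them on which $\Phi$ has type $(r_1,r_2)$. There are staircases with the same dimensions that satisfy the same inclusions and type bounds.
\end{lemma}

\begin{proof}
The conditions define a nonempty closed subset of a product of Grassmannians. For the type bounds, closedness is seen by choosing local bases that vary regularly with the subspaces. This subset is invariant under simultaneous conjugation, since $\Phi$ commutes with conjugation. By Borel's theorem it contains a tuple fixed by all invertible upper triangular matrices.

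Let $\cY$ be a member of this tuple. Conjugation by diagonal matrices splits $\cY$ into its diagonal part and lines spanned by off-diagonal units. Let $e_{ab}\in\cY$ with $a\ne b$. Conjugating by $I+e_{a'a}$, with $a'<a$, gives $e_{a'b}\in\cY$ if $a'\ne b$, and $e_{ba}\in\cY$ if $a'=b$. Conjugating by $I+e_{bb'}$, with $b'>b$ and $b'\ne a$, gives $e_{ab'}\in\cY$. A row move and a column move, in a suitable order, reach every required $(a',b')$ other than $(b,a)$, and that case is already covered.
\end{proof}

\subsection{Matrix Polynomials}

For Theorem~\ref{thm:lcc}, take the word above to have length $d=\deg f$. Part (b) is immediate. Split the workers into $d$ sets of size at most $T$. By Lemma~\ref{lem:hidden}, $\Phi$ has type $(3^dC,2^dD)$ on all matrices, and a chain restriction lets us apply Corollary~\ref{cor:crit}. This also proves (a) when $L=1$.

For (a) with $L\ge2$, we have $K_0>T$. Choose disjoint pools $\mathcal P_1,\dots,\mathcal P_d$ of $K_0$ workers each. For $T\le m\le K_0$, define
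\[
\cY^\ell_{j,m}=\sum_{G\subseteq\mathcal P_j,\ |G|=m}\cY^\ell_{v_j}(G).
\]
These spaces decrease with $m$, starting from $\cY^\ell_{j,T}=\bF^{s\times s}$. Unit storage limits how fast they decrease.

\begin{lemma}\label{lem:storage}
For each $j$,
\[
\sum_{\ell=1}^L\sum_{m=T}^{K_0-1}\frac{\dim\cY^\ell_{j,m}-\dim\cY^\ell_{j,m+1}}{m+1-T}\le s^2 .
\]
\end{lemma}

\begin{proof}
For $G\subseteq\mathcal P_j$, let $S_G$ be the span of the linear forms that $G$ stores for the argument $x_{v_j}$. Let $M_m=\bigoplus_\ell(\cY^\ell_{j,m})^\perp$, a space of linear forms in the data. These spaces increase from $M_T=0$, and $M_m\subseteq S_G$ whenever $|G|=m$.

Let $H(m,M)$ be the average of $\dim(S_G+M)-\dim M$ over sets $G\subseteq\mathcal P_j$ of size $m$. It is nondecreasing in $m$. It is also concave in $m$, since a worker adds no more dimensions to a larger set than to a smaller one. By $T$-security, $H(T,M_m)$ equals the same number $\tau$ for all $m$. Put $\sigma_T=s^2$, and $\sigma_m=(H(m,M_m)-\tau)/(m-T)\ge0$ for $m>T$. Then, for $T\le m<K_0$,
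\[
\sigma_m\ \ge\ \frac{H(m+1,M_m)-\tau}{m+1-T}\ =\ \sigma_{m+1}+\frac{\dim M_{m+1}-\dim M_m}{m+1-T}.
\]
The inequality follows from unit storage when $m=T$, and from concavity otherwise. The equality holds because $M_{m+1}\subseteq S_G$ for $|G|=m+1$. Summing over $m$ proves the lemma.
\end{proof}

Sum the lemma over $j$, and fix an index $\ell$ that contributes at most $ds^2/L$ to the total. We omit $\ell$ from the notation. Each element of $\cY_{j,m}$ can be split linearly into at most $2^{K_0}$ components from the spaces $\cY_{v_j}(G)$. The pools are disjoint and every set of $K_0$ workers has a decoder. So Lemma~\ref{lem:hidden} gives, with $\kappa=3^d2^{dK_0}$,
\begin{align}\label{eq:levels}
m_1+\dots+m_d\ge K_0\quad\Longrightarrow\quad \Phi\text{ has type }(\kappa C,\kappa D)\text{ on }\prod_j\cY_{j,m_j}.
\end{align}
By Lemma~\ref{lem:stair}, we may replace all the $\cY_{j,m}$ by staircases, keeping their dimensions, their inclusions, and \eqref{eq:levels}.

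For $a\ne b$, let $m_j(a,b)$ be the largest $m$ with $e_{ab}\in\cY_{j,m}$. Put $\psi(m)=1/(m+1-T)$ for $m<K_0$, and $\psi(K_0)=0$. For $m<K_0$, at most $\dim\cY_{j,m}-\dim\cY_{j,m+1}$ pairs have $m_j(a,b)=m$. Therefore
\begin{align}\label{eq:avg}
\sum_{j=1}^d\sum_{a\ne b}\psi\big(m_j(a,b)\big)\le\frac{ds^2}{L}.
\end{align}

We now choose a chain restriction at random. Let $n=\lfloor\eta s\rfloor$ for a small constant $\eta>0$, and let $t=s-n+1$. Pick $a_0,\dots,a_d$ independently and uniformly from $[t]$, and set $I_j=\{a_j,\dots,a_j+n-1\}$. These intervals are disjoint with probability at least $1-d(d+1)n/t$. When they are, put $m_j=m_j(a_{j-1}+n-1,a_j)$. By the staircase property, $\cY_{j,m_j}$ contains every matrix supported on $I_{j-1}\times I_j$.

For each $j$, the pair $(a_{j-1}+n-1,a_j)$ takes any given value with probability at most $t^{-2}$. By \eqref{eq:avg}, some choice of disjoint intervals has
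\begin{align}\label{eq:small}
\sum_j\psi(m_j)\le\frac dL\cdot\frac{s^2}{t^2}\cdot\frac1{1-d(d+1)n/t}<\frac{d^2}{dL-1},
\end{align}
provided $\eta$ is small enough in terms of $d$ and $L$.

Suppose $\sum_jm_j<K_0$. Then every $m_j<K_0$, and $\sum_j(m_j+1-T)\le dL-1$. The Cauchy--Schwarz inequality gives $\sum_j\psi(m_j)\ge d^2/(dL-1)$, contradicting \eqref{eq:small}. Hence \eqref{eq:levels} applies, and $\Ch_n$ has type $(\kappa C,\kappa D)$. Corollary~\ref{cor:crit} proves the converse in (a), and LCC attains the matching threshold.

For (c), fix one point $\bx$ at which all encoders are regular and the Jacobian of every set of shares, with or without the data coordinates, has its generic rank. We also require that Lemma~\ref{lem:dec} apply at $\bx$ to each decoder, and that the denominators of the workers' functions not vanish at the shares of $\bx$. These conditions define a dense open set.

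The differentials of the encoders at $\bx$ form a linear encoding with the same storage. It is $T$-secure, by the Jacobian criterion for algebraic independence in characteristic zero. Define the spaces $\cY^\ell_v(G)$ from this linear encoding, and choose a word of length $d$ with distinct letters.

It remains to check Lemma~\ref{lem:hidden}. Choose each lift $\by_j$ to involve only the data and keys of $x_{v_j}$. Then $\epsilon_j$ occurs only in the shares of that argument. Its encoder $E$ returns $E(\bx)+\epsilon_j\,\mathrm dE_{\bx}(\by_j)$, so the shares of $G_j$ again do not involve $\epsilon_j$. Since $\deg f=d$, the map $u^{[d]}_{\bx}(\by_1,\dots,\by_d)$ already equals $\Phi$ at the chosen $\bx$. So Lemma~\ref{lem:hidden} holds, and the proofs of (a) and (b) go through unchanged. This completes the proof of Theorem~\ref{thm:lcc}.

\subsection{Non-Polynomial Functions}

Finally we prove Theorem~\ref{thm:inv}. Since $f$ has infinitely many nonzero coefficients, it contains a word in which some variable $x_v$ occurs at least $2N$ times. Use this word to define $\Phi$, and let $d$ be its length.

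For (a), set $G_j=\{j\}$ for $j\le N$ and $G_j=\emptyset$ otherwise. By $1$-security, all the spaces in Lemma~\ref{lem:hidden} equal $\bF^{s\times s}$. A chain restriction and Corollary~\ref{cor:crit} finish the proof.

For (b), say that worker $i$ \emph{holds} index $\ell$ if $\cY_v^\ell(\{i\})$ has codimension greater than $s^2/2$. These codimensions sum over $\ell$ to at most $s^2$, so a worker holds at most one index. Hence some $\ell$ is held by at most $\lfloor N/L\rfloor$ workers. Choose a set $\cK$ of $N-\lfloor N/L\rfloor$ workers that do not hold it.

Mark $|\cK|$ occurrences of $x_v$ in the word, no two adjacent. At the marked positions let the $G_j$ be the singletons of $\cK$, and elsewhere let $G_j=\emptyset$. By Lemmas~\ref{lem:hidden} and \ref{lem:stair}, $\Phi$ has type $(3^dC,2^dD)$ on a product of staircases. They have dimension at least $s^2/2$ at marked positions and are the full space elsewhere.

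For $s>20$, a staircase of dimension at least $s^2/2$ contains an off-diagonal $e_{ab}$ with $a>s/5$ and $b\le4s/5$. Otherwise its dimension would be at most $2s^2/5+2s$. It therefore contains every matrix supported on $[1,s/5]\times(4s/5,s]$.

Let $n=\lfloor s/(5d+5)\rfloor$. Choose disjoint sets $I_0,\dots,I_d$ of size $n$, with $I_j\subseteq(4s/5,s]$ for marked $j$ and $I_j\subseteq[1,s/5]$ for all other $j$. If $j$ is marked then $j-1$ is not, so this chain restriction lies inside the staircases. Corollary~\ref{cor:crit} completes the proof.

\section{Conclusion and Future Directions}

For linear encoders and a fixed number of workers, we replaced the assumption of linear decoding by a bound on the decoder's arithmetic cost and download. With block-wise encoders, light decodability of a matrix polynomial is a condition of linear algebra. With unit storage, the optimal codes are LCC for matrix polynomials, once there are enough workers, and repetition for the other matrix functions considered here.

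Parts of the problem posed in \cite{ya} remain open. We handle nonlinear encoders only when they act separately on the arguments and $f$ has a multilinear monomial of top degree. In particular, we do not rule out a cheap nonlinear encoder for secure inversion. Our bounds do not cover scalar outputs such as the determinant, or decoders that use Boolean operations on field elements. We also do not know whether the exponent in \eqref{eq:total} can be raised to $\omega$ for $d\ge3$.

\end{document}
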